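\documentclass[aps,a4paper,amsmath,amssymb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\sset}{{\bm\sigma}}
\newcommand{\hset}{{\bm h}}
\newcommand{\cell}{\mathcal C}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Exact Mapping of Many $p$-Spin Interactions to a Fully Connected Boltzmann Machine with $O(\log p)$ Auxiliary Spins Each}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a generalized Ising model with $K\ge p^2$ interactions of order at most $p$ is exactly equivalent to a fully connected Boltzmann machine with $O(K\log p)$ auxiliary spins. All couplings are real and finite, and the temperature is any fixed positive one. The mapping of Yoshioka, Akagi, and Katsura uses $5p-11$ auxiliary spins for each $p$-spin interaction. We also prove that the new count is optimal up to a constant factor for $p$-spin interactions on disjoint sets of sites, with a fixed nonzero amplitude and large $p$. If the machine must have the layered architecture of the earlier mapping, $O(N+K\log p)$ auxiliary spins suffice for $N$ sites and $K\ge p^2$. In that architecture, the minimum for a single $p$-spin interaction of fixed nonzero amplitude is $p+O(\sqrt p)$.
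\end{abstract}
\maketitle

\section{Introduction}

Boltzmann machines (BMs) connect machine learning with statistical physics. They are Ising models with two-spin couplings in which some of the spins are traced out, and the trace generates many-spin interactions among the rest. This mechanism underlies exact representations of quantum states~\cite{GaoDuan,Carleo}, auxiliary-field simulations~\cite{Rrapaj}, and the encoding of optimization problems in annealers. In each case one wants to know how many auxiliary spins a given interaction costs.

Yoshioka, Akagi, and Katsura~\cite{YAK} proved that every generalized Ising model is the exact marginal of a BM with two hidden layers and real, finite couplings. Their mapping spends $5p-11$ auxiliary spins on a $p$-spin interaction. One hidden layer is also enough~\cite{Younes,MontufarRauh,Rrapaj}, but the exact construction of Ref.~\cite{Rrapaj} removes the induced lower-order terms recursively, and there can be exponentially many of them. Much smaller counts are known under weaker requirements. If only the minimum of the energy over the auxiliary spins has to be reproduced, Boros, Crama, and Rodr\'iguez-Heck~\cite{BCR} showed that $\log_2p+O(1)$ spins are necessary and sufficient for one interaction. Like the simulations by universal spin models~\cite{DlCC,Reinhart}, this construction imposes constraints through energy penalties. At positive temperature it gives the correct Boltzmann factor in the limit of infinite couplings. To our knowledge, no count sublinear in $p$ was known for an exact mapping with real, finite couplings.

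In this work, we determine the order of the cost per interaction for a fully connected BM. For $K\ge p^2$ interactions of order at most $p$, we construct an exact mapping with $O(\log p)$ auxiliary spins per interaction. We start from the binary counter of Ref.~\cite{BCR}. With a finite penalty, the two ends of its range leave an error that depends on the visible spins. The errors of a whole group of counters turn out to lie in a space of small dimension, so one shared correction cancels them to all orders. We then show that this correction, which has terms of both signs, can be realized with real couplings.

We also prove that $\Omega(\log p)$ spins per interaction are needed for disjoint $p$-spin interactions of fixed nonzero amplitude and large $p$, however the auxiliary spins are shared among them. Finally, the upper bound carries over to the layered architecture of Ref.~\cite{YAK} at the price of $O(1)$ further spins per site. For a model with $N\ge p^2$ sites and one $p$-spin interaction per site, the count in that architecture falls from $(5p-11)N$ to $O(N\log p)$.

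Section~\ref{sec:upper} introduces the transformation techniques and applies them, first to one interaction and then to a general model. Section~\ref{sec:lower} proves the lower bounds, and Sec.~\ref{sec:end} discusses what remains open. Appendix~\ref{app:table} describes a circuit for sharing a table of weights, Appendix~\ref{app:window} proves the cancellation of boundary errors, and Appendix~\ref{app:thin} contains an estimate for the lower bound.

\section{Exact Transformation with Few Auxiliary Spins}\label{sec:upper}

A generalized Ising model on $N$ visible spins $\sigma_i=\pm1$ has the Boltzmann factor
\begin{equation}\label{eq:model}
\pi(\sset)=\exp\Big(\sum_{j=1}^K M_j\chi_j\Big)\propto\prod_{j=1}^K(1+t_j\chi_j),
\qquad \chi_j=\prod_{i\in\cell_j}\sigma_i,\qquad t_j=\tanh M_j .
\end{equation}
The temperature is absorbed in the real amplitudes $M_j\ne0$. The cell $\cell_j$ contains $p_j\ge3$ sites, and we put $P=\sum_jp_j$. If $k_j$ is the number of down spins in $\cell_j$, then $\chi_j=(-1)^{k_j}$. Throughout, $\propto$ means equality up to a positive constant, $\log$ has base two, and the constants in $O(\cdot)$ are absolute. We pass freely between spins and bits by an affine change of variables.

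We say that a BM with $m$ auxiliary spins \emph{represents} a function $f$ if
\begin{equation}
f(\sset)\propto\sum_{\hset\in\{\pm1\}^m}e^{Q(\sset,\hset)}\qquad\text{for all }\sset,
\end{equation}
where $Q$ is a real polynomial of degree at most two. Thus a BM may couple any two spins, including two visible ones. A \emph{deep Boltzmann machine} (DBM) is a BM with the architecture of Ref.~\cite{YAK}. Its auxiliary spins form a hidden layer and a deep layer, and every bond joins a hidden spin to a visible or a deep spin.

\begin{theorem}\label{thm:main}
Every model \eqref{eq:model} is represented by a BM with
\begin{equation}\label{eq:main}
m=O\Big(\sum_{j=1}^K\log p_j+\sqrt P\,\log^5P\Big)
\end{equation}
auxiliary spins, and by a DBM with $O(N+m)$ auxiliary spins. In particular, if all $p_j\le p$ and $K\ge p^2$, the two counts are $O(K\log p)$ and $O(N+K\log p)$. The same bounds hold if arbitrary one- and two-spin terms are added to the model.
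\end{theorem}

The rest of this section proves the theorem.

\subsection{Transformation techniques}

We first recall the two steps behind the mapping of Ref.~\cite{YAK}. For products of spins $a$ and $b$, the decoration-iteration transformation (DIT) reads
\begin{equation}\label{eq:DIT}
e^{Jab}\propto\sum_{d=\pm1}\exp\big[W(a+{\rm sgn}(J)\,b)\,d\big],\qquad\cosh2W=e^{2|J|}.
\end{equation}
Repeated use of it breaks a $p$-spin term into $p-2$ three-spin terms. Next, tracing out one spin produces the factor $2\cosh[W(\sigma_1+\sigma_2+\sigma_3\mp1)]$. The coefficient of $\sigma_1\sigma_2\sigma_3$ in its logarithm is $\pm(4\ln\cosh2W-\ln\cosh4W)/8$, which takes every real value. The remaining terms are cancelled by bonds and fields. Hence a model whose orders add up to $P$ is represented by a BM with $O(P)$ auxiliary spins and $O(P)$ bonds. We call this the \emph{linear mapping}.

It is easier to design a machine when hard constraints are available. A \emph{constrained sum} on bits $x$ is a function
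\begin{equation}\label{eq:cs}
f(x)=\sum_u\Gamma(x,u)\,e^{Q(u)},
\end{equation}
where $u$ is a string of bits, $Q$ is a real polynomial of degree at most two, and $\Gamma\in\{0,1\}$ is computed by a Boolean circuit whose gates have at most two inputs. Its \emph{size} is the number of inputs and gates of the circuit.

The following two operations change the size by at most a constant factor. First, $Q$ may depend on $x$ and on any wires of the circuit, since these can be copied into $u$ and the copies checked by $\Gamma$. Second, two constrained sums can be added. One introduces a selector bit $b$ and requires $\Gamma_1=1$, $u_2=0$ when $b=0$, and $\Gamma_2=1$, $u_1=0$ when $b=1$. The exponent is $Q_1(u_1)+Q_2(u_2)-bQ_1(0)-(1-b)Q_2(0)$.

Our first technique removes the hard constraints at the price of an additive constant. It combines the reading of Boltzmann weights as noisy gates~\cite{Crosson} with the idea of probabilistic error cancellation from quantum computing~\cite{Temme}.

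\begin{lemma}\label{lem:soft}
If $f$ is a constrained sum of size $S$ and $\eta>0$, then $f+\eta$ is represented by a DBM with $O(S)$ auxiliary spins.
\end{lemma}

\begin{proof}
Introduce a copy $u'$ of $u$ and let $\Gamma$ also check $u'=u$. We may then replace $Q(u)$ by a polynomial $B(u,u')$ whose quadratic terms each join a bit of $u$ to a bit of $u'$.

Number the gates $g=1,\dots,n$ in order of evaluation, with the output last. Attach to gate $g$ a wire spin $v_g$ and a flag spin $s_g$. Let $\phi_g=\pm1$ be the value of the gate on the spins of its input wires, with $+1$ meaning true. For $0<\alpha<1$ put
\begin{equation}
w_g=\tfrac14(1+\alpha s_g)(1+\alpha s_gv_g\phi_g).
\end{equation}
Then $\sum_{v_g,s_g}w_g=1$ and $\sum_{s_g}s_gw_g=\alpha\,\delta_{v_g,\phi_g}$. The first identity, applied from the last gate backwards, gives $\sum_{v,s}\prod_gw_g=1$. The second shows that inserting $\prod_gs_g$ forces every wire to its correct value. Therefore
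\begin{equation}\label{eq:pec}
\sum_{v,s}\Big(1+\alpha v_n\prod_gs_g\Big)\prod_gw_g
=1+\alpha^{n+1}(2\Gamma-1)\propto\Gamma(x,u,u')+\kappa,
\end{equation}
where $\kappa=(\alpha^{-n-1}-1)/2$ can be any positive number. Multiplying by $e^{B}$ and summing over $u,u'$ gives $f(x)+\kappa\sum_{u,u'}e^{B(u,u')}$. We choose $\kappa$ so that the added constant is $\eta$.

For $\xi=\pm1$ we have $1+\alpha\xi\propto e^{\xi\,{\rm artanh}\,\alpha}$. The summand in Eq.~\eqref{eq:pec} is thus a generalized Ising weight with $O(S)$ terms of order at most four and one term of order $n+1$. The linear mapping replaces it by a BM with $O(S)$ spins and $O(S)$ bonds.

Place $u'$ in the hidden layer and all other auxiliary spins in the deep layer. The bonds of $B$ are then admissible. Among the other $O(S)$ bonds, we use Eq.~\eqref{eq:DIT} to insert a hidden spin into each bond with no hidden endpoint, and a deep spin into each bond with two hidden endpoints. The result is a DBM.
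\end{proof}

The second technique removes the additive constant and allows a small negative correction.

\begin{lemma}\label{lem:signed}
Let $Q$ be a multilinear polynomial of degree at most two in $n$ bits, with all coefficients smaller than $\Lambda$ in absolute value. Let $f_\pm$ be constrained sums of size at most $S$ on these bits, and suppose that
\begin{equation}\label{eq:small}
Z:=\sum_xf_-(x)<e^{-\Lambda(n^2+1)}.
\end{equation}
Then $e^Q+f_+-f_-$ is represented by a DBM with $O(n+S)$ auxiliary spins.
\end{lemma}

\begin{proof}
Let $v=(x_1,\dots,x_n,1-x_1,\dots,1-x_n)$. Since $x_a=x_a^2$ and $\sum_{a,b}v_av_b=n^2$, we can write
\[
Q(x)=w_0+\sum_{a,b=1}^{2n}w_{ab}v_av_b,\qquad w_{ab}>0,\qquad w_0=Q(0)-\Lambda n^2 .
\]
Order the pairs $(a,b)$ lexicographically. Telescoping gives
\begin{equation}\label{eq:tele}
e^{Q(x)}-e^{w_0}=\sum_{a,b}v_av_b\,(e^{w_{ab}}-1)
\exp\Big(w_0+\sum_{(a',b')<(a,b)}w_{a'b'}v_{a'}v_{b'}\Big).
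\end{equation}
This is a constrained sum of size $O(n)$. Indeed, encode $a$ and $b$ by indicator vectors $\xi,\zeta\in\{0,1\}^{2n}$. With $O(n)$ gates one checks that each has a single nonzero entry and that $v_a=v_b=1$. One also computes the vectors $v^{<a}$ and $v^{<b}$, in which the entries from position $a$ or $b$ onwards are set to zero. The logarithm of an accepted term is the quadratic expression
\[
w_0+\sum_{c,d}\Big[w_{cd}\big(v^{<a}_cv_d+\xi_cv^{<b}_d\big)+\xi_c\zeta_d\ln(e^{w_{cd}}-1)\Big].
\]
Also $\sum_{x'\ne x}f_-(x')$ is a constrained sum of size $O(n+S)$. Now
\[
e^{Q(x)}+f_+(x)-f_-(x)=\Big[(e^{Q(x)}-e^{w_0})+f_+(x)+\sum_{x'\ne x}f_-(x')\Big]+(e^{w_0}-Z).
\]
The last constant is positive by Eq.~\eqref{eq:small}, so Lemma~\ref{lem:soft} applies.
\end{proof}

\begin{corollary}\label{cor:layer}
A function of $N$ spins that is represented by a BM with $m$ auxiliary spins is also represented by a DBM with $O(N+m)$ auxiliary spins.
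\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:signed} with $f_\pm=0$ to $e^{Q(\sset,\hset)}$, regarding both $\sset$ and $\hset$ as visible. Then move $\hset$ to the deep layer and trace it out.
\end{proof}

The third technique lets many factors share one table of real numbers. It is a version of mass production in circuit complexity~\cite{Uhlig,Paul}, and is proved in Appendix~\ref{app:table}.

\begin{lemma}\label{lem:table}
Let $T\ge2$ be a power of two and let $w_0,\dots,w_{T-1}>0$. There is a circuit with $O((n+T)\log^3T)$ gates, whose inputs are $n$ indices $i_1,\dots,i_n\in\{0,\dots,T-1\}$ in binary, such that $\ln(w_{i_1}\cdots w_{i_n})$ is an affine function of its wires.
\end{lemma}

\subsection{From one interaction to a general model}

\subsubsection{Single $p$-spin interaction}

We begin with $K=1$. The splitting of a table index into two halves in the proof below comes from the theory of quadratization~\cite{ABCG,BCR}.

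\begin{theorem}\label{thm:single}
A single $p$-spin interaction of any amplitude $M$ is represented by a BM with $O(\sqrt p)$ auxiliary spins, and by a DBM with $p+O(\sqrt p)$ auxiliary spins.
\end{theorem}

\begin{proof}
Let $2^{\ell-1}\le p<2^\ell$, and store an integer $0\le y<2^\ell$ in a register of $\ell$ bits. Every positive function $F(y)$ is represented by a DBM with $O(\sqrt p)$ auxiliary spins. To see this, compute the indicator vectors of the upper and lower halves of the digits of $y$ with $O(2^{\ell/2})$ gates. For $0<\eta<\min F$, the function $\ln(F-\eta)$ is bilinear in these two vectors, and Lemma~\ref{lem:soft} applies.

For $z=e^{-\lambda}$, consider the linear system
\begin{equation}\label{eq:single}
\sum_{y=0}^{2^\ell-1}z^{(y-k)^2}\nu(y)=e^{M(-1)^k},\qquad k=0,\dots,2^\ell-1.
\end{equation}
Its matrix tends to the identity as $z\to0$. Fix $z$ so small that the matrix is invertible and $\nu>0$. Let $k$ be the number of down spins. The factor $z^{k^2-2ky}$ consists of two-spin couplings and fields, and $F(y)=z^{y^2}\nu(y)$ is represented as above. This gives the BM.

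In a DBM, the factor $z^{k^2}$ cannot be produced by visible couplings. We use $p$ hidden spins instead:
\begin{equation}
\sum_{h_1,\dots,h_p}\exp\Big[\sum_ih_i\Big(\Lambda\sigma_i-\frac\lambda4\sum_{i'}\sigma_{i'}\Big)\Big]
=e^{p\Lambda}z^{(k-p/2)^2}\rho(k),\qquad
\rho(k)=\prod_i\big(1+e^{-2\Lambda+\lambda(p-2k)\sigma_i/2}\big).
\end{equation}
A uniform visible field turns this into a constant times $z^{k^2}\rho(k)$. For $k\le p$, divide the right-hand side of Eq.~\eqref{eq:single} by $\rho(k)$. Since $\rho\to1$ as $\Lambda\to\infty$, the solution is still positive for a large finite $\Lambda$. The machine for $F$ is bipartite, with the register on one side. We put that side in the hidden layer and the other side in the deep layer.
\end{proof}

\subsubsection{Many interactions of bounded order}

Equation~\eqref{eq:single} is a discrete Hubbard--Stratonovich transformation. As in the quadrature method of Ref.~\cite{Gunnarsson}, each field comes with a table of about $p$ weights, and this table is what costs $\sqrt p$ spins. No table would be needed if $y$ ran over all integers, because $\sum_y(\pm1)^yz^{(y-k)^2}$ is a constant times $(\pm1)^k$. The next lemma recovers this property from finite windows, for a whole group of interactions at once. It is an extrapolation of Richardson type that terminates exactly.

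\begin{lemma}\label{lem:window}
Let $p,G\ge1$ and $R=pG^2$, and let $pG\le L_0<\dots<L_R$ be even integers. For $b\in\{0,1\}$ put
\[
I_r=\{-L_r,\dots,L_r+p\},\qquad\Theta_{b,r}=\sum_{|e|\le L_r}(-1)^{be}z^{e^2}.
\]
For all sufficiently small $z>0$ there are real numbers $c_{b,r}$, of sign $(-1)^{R-r}$, such that
\begin{equation}\label{eq:window}
\sum_{r=0}^Rc_{b,r}\prod_{j=1}^n\Big[\Theta_{b,r}^{-1}\sum_{y\in I_r}(-1)^{by}z^{(y-k_j)^2}\Big]
=\Big(\sum_{r=0}^Rc_{b,r}\Big)\prod_{j=1}^n(-1)^{bk_j}
\end{equation}
for all $0\le n\le G$ and all $k_1,\dots,k_n\in\{0,\dots,p\}$. Moreover $c_{b,R}=1$, and $c_{b,r}\to0$ as $z\to0$ for $r<R$.
\end{lemma}

The proof is in Appendix~\ref{app:window}. Equation~\eqref{eq:window} comprises exponentially many conditions in $G$, but it needs only $pG^2+1$ windows.

\begin{proposition}\label{prop:class}
Suppose that $p+1\ge4$ is a power of two and that all $p_j\le p$. Then the model \eqref{eq:model} is represented by a BM with $O(K\log p+p\log^9p)$ auxiliary spins.
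\end{proposition}

\begin{proof}
Set $G=\log^2(p+1)$ and $R=pG^2$. Let $\ell$ be the least integer with $2^\ell\ge p+1+4R+2pG$, so that $\ell=O(\log p)$. The integers
\[
L_r=\tfrac12(2^\ell-p-1)-2(R-r),\qquad r=0,\dots,R,
\]
satisfy the hypothesis of Lemma~\ref{lem:window}, and $I_R$ has exactly $2^\ell$ elements. For each interaction we introduce $y_j\in I_R$ and store $y_j+L_R$ in $\ell$ bits. The lowest bit gives the parity of $y_j$.

Divide the interactions into $\lceil K/G\rceil$ groups $\gamma$ of at most $G$ members. On $I_R^K$ define
\begin{equation}\label{eq:nu}
\nu(y)=\sum_{s\in\{0,1\}^K}\ \prod_{j=1}^K\big[t_j(-1)^{y_j}\big]^{s_j}
\prod_\gamma\prod_{b=0,1}\Bigg[\sum_{r=0}^Rc_{b,r}
\prod_{j\in\gamma:\,s_j=b}\frac{{\bf1}(y_j\in I_r)}{\Theta_{b,r}}\Bigg].
\end{equation}
For fixed $s$, we apply Eq.~\eqref{eq:window} to each pair $(\gamma,b)$. The factors $\sum_rc_{b,r}$ do not depend on $s$ and are positive for small $z$. Hence
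\begin{equation}\label{eq:exact}
\sum_yz^{\sum_j(y_j-k_j)^2}\nu(y)\propto\sum_s\prod_j\big[t_j(-1)^{k_j}\big]^{s_j}=\prod_j(1+t_j\chi_j).
\end{equation}
The exponent $\sum_j(y_j-k_j)^2$ is quadratic in the visible spins and the register bits. It remains to represent $\nu$.

Expand Eq.~\eqref{eq:nu} as a sum over $s$ and over one window index $r_{\gamma,b}$ for each pair $(\gamma,b)$. The terms in which every index equals $R$ add up to
\[
\nu_0(y)=\prod_j\big[\Theta_{0,R}^{-1}+t_j(-1)^{y_j}\Theta_{1,R}^{-1}\big].
\]
As $z\to0$, the $j$th factor tends to $1+t_j(-1)^{y_j}>0$. Thus for small $z$ we have $\nu_0=e^Q$, where $Q$ is affine in the lowest bits and has coefficients bounded independently of $z$.

Write $\nu=\nu_0+f_+-f_-$, where $f_+$ and $f_-$ are the sums of the absolute values of the remaining positive and negative terms. Each of these finitely many terms contains a factor $c_{b,r}$ with $r<R$. Therefore $\sum_yf_-(y)\to0$ as $z\to0$, and we can fix $z>0$ so that condition \eqref{eq:small} holds.

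We now write $f_\pm$ as constrained sums over $s$ and the binary digits of the $r_{\gamma,b}$. The circuit does the following.
\begin{enumerate}
\item It checks that all $r_{\gamma,b}\le R$, with at least one strict inequality, and computes the endpoints of the windows.
\item For each $j\in\gamma$, it checks that $y_j$ lies in the window with index $r_{\gamma,s_j}$.
\item It checks that the sign of the term, $\prod_j[{\rm sgn}(t_j)(-1)^{y_j}]^{s_j}\prod_{\gamma,b}(-1)^{R-r_{\gamma,b}}$, is the required one.
\item It computes the numbers $n_{\gamma,b}=\#\{j\in\gamma:s_j=b\}$.
\end{enumerate}
These steps take $O(K\ell)$ gates. The absolute value of an accepted term is
\[
\prod_j|t_j|^{s_j}\prod_{\gamma,b}w(b,r_{\gamma,b},n_{\gamma,b}),\qquad
w(b,r,n)=|c_{b,r}|\,\Theta_{b,r}^{-n}.
\]
The first product is a set of fields on the $s_j$. The second consists of $2\lceil K/G\rceil$ entries of a single table, which does not depend on the amplitudes. We index the table by the concatenated digits of $(b,r,n)$ and set unused entries to one, so that $T=O(RG)=O(p\log^6p)$. By Lemma~\ref{lem:table}, this product costs
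\[
O\big((K/G+p\log^6p)\log^3p\big)=O(K\log p+p\log^9p)
\]
gates. Lemma~\ref{lem:signed} now represents $\nu$ with the stated number of spins, and Eq.~\eqref{eq:exact} completes the proof.
\end{proof}

\subsubsection{Arbitrary interactions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that all $p_j\le q$. For each $i\ge2$, apply Proposition~\ref{prop:class} with $p=2^i-1$ to the interactions with $2^{i-1}\le p_j<2^i$, if there are any. Multiplying the resulting weights gives a BM with
\begin{equation}\label{eq:cut}
O\Big(\sum_j\log p_j+q\log^9q\Big)
\end{equation}
auxiliary spins.

For a general model, take $q=\max\{3,\lfloor\sqrt P/\log^4P\rfloor\}$. By Eq.~\eqref{eq:DIT}, an interaction with $p_j>q$ becomes a chain of $\lceil(p_j-2)/(q-2)\rceil\le4p_j/q$ interactions of orders between $3$ and $q$, with one new spin between consecutive members. We regard the new spins as visible, apply the bound \eqref{eq:cut}, and then trace them out. The total is
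\[
O\Big(\sum_j\log p_j+\frac Pq\log q+q\log^9q\Big),
\]
which gives Eq.~\eqref{eq:main}. One- and two-spin terms can be added directly to this BM, and Corollary~\ref{cor:layer} then gives the DBM. Finally, if $p_j\le p$ and $K\ge p^2$, then $P\le K^{3/2}$ and $\sqrt P\log^5P=O(K)$.
\end{proof}

\section{Lower Bounds on the Number of Auxiliary Spins}\label{sec:lower}

In this section the model is Eq.~\eqref{eq:model} with no further terms, and the cells are disjoint and cover the $N$ sites. The $\chi_j$ are then independent, with $\langle\chi_j\rangle=t_j$.

\subsection{Fully connected Boltzmann machine}

Our construction saves spins by sharing them among interactions. A bound for one interaction therefore cannot simply be multiplied by $K$. We instead estimate the information that all auxiliary spins together carry about the visible ones. Let
\[
\varphi(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t).
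\]
A spin of mean $t$ has entropy $1-\varphi(t)$, and $\varphi$ increases from $0$ to $1$ on $[0,1]$.

\begin{theorem}\label{thm:lower}
If the cells are disjoint, the number of auxiliary spins of any BM that represents the model \eqref{eq:model} satisfies
\begin{equation}
m\ge\sum_{j=1}^K\Big[\varphi(t_j^2)\,\lfloor\log_4p_j\rfloor-\frac43\Big].
\end{equation}
\end{theorem}

Together with Theorem~\ref{thm:main}, this shows that the minimum is $\Theta(K\log p)$ for $K\ge p^2$ disjoint $p$-spin interactions with $|M_j|\ge M_0>0$, once $p$ is large enough. The threshold on $p$ and the constant in the lower bound depend only on $M_0$.

Call a distribution $\mu$ on $\{\pm1\}^V$ a \emph{pair measure} if $\ln\mu$ is a real polynomial of degree at most two. Write $\delta(\mu)=|V|-H(\mu)$ for its entropy deficit, and $D(\cdot\|\cdot)$ for relative entropy.

\begin{proposition}\label{prop:deficit}
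Let the cells be disjoint, and let $\mu$ be drawn at random from a finite set of pair measures on the $N$ sites. Put $\tau_j=\E\langle\chi_j\rangle_\mu$. Then
\begin{equation}\label{eq:deficit}
\E\,\delta(\mu)\ge\sum_j\Big[\varphi(\tau_j^2)\lfloor\log_4p_j\rfloor-\frac13\Big].
\end{equation}
\end{proposition}

Related counting results are Spink's bound on the number of strict local maxima of a quadratic function~\cite{Spink} and the Hal\'asz-type bounds for systems of linear equations~\cite{FJZ}. The use of parities to detect a loss of entropy at every scale was suggested by an argument for torsion-free groups in Ref.~\cite{GMT}.

\begin{proof}
We define a random decimation step that takes a pair measure $\mu$ on $V$, with couplings $J_{ii'}$, to a pair measure $\mu'$ on a subset $V'$.

Choose $A\subseteq V$ uniformly at random. Draw a configuration $(a,b)$ from $\mu$, where $a$ is the part on $A$ and $b$ the part on $V\setminus A$. Draw a second copy $a'$ independently from $\mu(\cdot\,|\,b)$. Let $V'\subseteq A$ be the set on which $a$ and $a'$ differ, and let $\bar a$ be their common value on $A\setminus V'$. Given $(A,b,V',\bar a)$, the restriction $\xi$ of $a$ to $V'$ has the law
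\begin{equation}\label{eq:decimate}
\mu'(\xi)\propto\mu(\xi,\bar a,b)\,\mu(-\xi,\bar a,b)\propto\exp\Big(2\sum_{i<i'\in V'}J_{ii'}\xi_i\xi_{i'}\Big),
\end{equation}
because all terms linear in $\xi$ cancel. Thus $\mu'$ is a pair measure that depends only on $\mu$ and $V'$. This is the only place where the absence of many-spin terms is used.

\emph{Entropy.} Fix $A$. Conditional independence gives
\[
H(a,a')\ge H(a)+H(a'|a,b)=H(a)+H(\mu)-H(b).
\]
On the other hand, $(a,a')$ is determined by $(V',\bar a,\xi)$. By Eq.~\eqref{eq:decimate}, the law of $\xi$ given only $(V',\bar a)$ is still $\mu'$. Hence
\[
H(a,a')\le H(V')+\E|A\setminus V'|+\E H(\mu')=H(V')+|A|-\E\,\delta(\mu').
\]
We combine these inequalities and average over $A$. The averages of $H(a)$ and $H(b)$ agree by symmetry, and the average of $2|A|$ is $|V|$. We obtain
\[
\delta(\mu)\ge\E_A\big[\,|A|-H(V')\,\big]+\E\,\delta(\mu').
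\]
For fixed $A$, the bracket is the relative entropy of $V'$ with respect to a uniform subset of $A$. Let $\mathcal T_V$ be the law of the subset that retains each site of $V$ independently with probability $1/4$. Joint convexity of relative entropy yields
\begin{equation}\label{eq:step}
\delta(\mu)\ge D\big({\rm law}(V')\,\|\,\mathcal T_V\big)+\E\,\delta(\mu').
\end{equation}

\emph{Parities.} Let $\chi$ be the product of the spins in $\cell_j\cap V$ and put $\beta_j(\mu)=\langle\chi\rangle_\mu$. We have $(-1)^{|\cell_j\cap V'|}=\chi(a,b)\chi(a',b)$, whose conditional mean given $(A,b)$ is $(\E[\chi\,|A,b])^2$. Also, the conditional mean of $\chi(a,b)$ given $(A,b,V',\bar a)$ is $\pm\beta_j(\mu')$. Jensen's inequality gives
\begin{equation}\label{eq:bias}
\E(-1)^{|\cell_j\cap V'|}\ge\beta_j(\mu)^2,\qquad\E\,\beta_j(\mu')^2\ge\beta_j(\mu)^2.
\end{equation}

\emph{Iteration.} Start from the random measure $\mu$ on the set $V_0$ of all sites. Put $d_j=\lfloor\log_4p_j\rfloor$ and repeat the step $d=\max_jd_j$ times, obtaining $V_0\supseteq V_1\supseteq\dots\supseteq V_d$. Given $\mu$, the measure at each step is determined by the current set. Equation~\eqref{eq:step}, the chain rule, and convexity in the average over $\mu$ give
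\begin{equation}\label{eq:chain}
\E\,\delta(\mu)\ge D\big({\rm law}(V_1,\dots,V_d)\,\|\,\mathcal R\big),
\end{equation}
where $\mathcal R$ is the law of $d$ successive independent thinnings with retention probability $1/4$.

Consider the signs $\epsilon_{j,n}=(-1)^{|\cell_j\cap V_n|}$ for $1\le n\le d_j$. By Eq.~\eqref{eq:bias}, each has mean at least $\E\,\beta_j(\mu)^2\ge\tau_j^2$. Their joint entropy is therefore at most $\sum_jd_j[1-\varphi(\tau_j^2)]$. Under $\mathcal R$, different cells are independent, and Appendix~\ref{app:thin} shows that each value of $(\epsilon_{j,1},\dots,\epsilon_{j,d_j})$ has probability at most $\frac54\,2^{-d_j}$. Passing from the sets to the signs cannot increase relative entropy, so the right-hand side of Eq.~\eqref{eq:chain} is at least
\[
\sum_j\Big(d_j-\log\frac54\Big)-\sum_jd_j\big[1-\varphi(\tau_j^2)\big].
\]
Since $\log\frac54<\frac13$, Eq.~\eqref{eq:deficit} follows.
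\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In a BM, the law $\mu_\hset$ of the visible spins given the auxiliary ones is a pair measure, and $\E\langle\chi_j\rangle_{\mu_\hset}=t_j$. The marginal law of $\sset$ has entropy $N-\sum_j\varphi(t_j)\ge N-K$. The mutual information therefore satisfies
\[
m\ge I(\sset;\hset)=H(\sset)-\E H(\mu_\hset)\ge\E\,\delta(\mu_\hset)-K,
\]
and Proposition~\ref{prop:deficit} finishes the proof.
\end{proof}

\subsection{Deep Boltzmann machine}

Without couplings between visible spins, a cost proportional to $N$ cannot be avoided in general. The following bound is a quantitative counterpart of the mode-counting argument of Mont\'ufar and Morton~\cite{MontufarMorton}.

\begin{proposition}\label{prop:dbm}
If the cells are disjoint and cover the $N$ sites, any DBM that represents the model \eqref{eq:model} has $N_h\ge N-\sum_j\log(1+1/|t_j|)$ spins in its hidden layer.
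\end{proposition}

\begin{proof}
Given the hidden layer $\hset$, the visible spins are independent, with means $u_i(\hset)$. Thus
\[
\prod_j(1+t_j\chi_j)=\sum_\hset\Pr(\hset)\prod_i\big(1+u_i(\hset)\sigma_i\big).
\]
Aligning each $\sigma_i$ with $u_i(\hset)$ shows that $\Pr(\hset)\prod_i(1+|u_i(\hset)|)\le\prod_j(1+|t_j|)$ for every $\hset$. We now take the mean of $\prod_i\sigma_i$ and use $|u_i|\le(1+|u_i|)/2$:
\[
\prod_j|t_j|\le\sum_\hset\Pr(\hset)\prod_i|u_i(\hset)|\le2^{N_h-N}\prod_j(1+|t_j|).\qedhere
\]
\end{proof}

By Theorem~\ref{thm:single} and Proposition~\ref{prop:dbm}, the smallest DBM for a single $p$-spin interaction of amplitude $M\ne0$ has between $p-\log(1+\coth|M|)$ and $p+O(\sqrt p)$ auxiliary spins.

\section{Conclusion and Discussion}\label{sec:end}

We have shown that $K\ge p^2$ interactions of order at most $p$ can be mapped exactly, with real and finite couplings, to a fully connected BM with $O(\log p)$ auxiliary spins per interaction. This order is optimal for disjoint $p$-spin interactions of fixed nonzero amplitude and large $p$. In the layered architecture, the same models need only $O(N+K\log p)$ auxiliary spins. For a single interaction of fixed nonzero amplitude in that architecture, the coefficient $5$ in the count $5p-11$ is lowered to its optimal value $1$.

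These gains are asymptotic. The constants have not been optimized, and the couplings can be very large. For small $p$ the mapping of Ref.~\cite{YAK} remains the practical choice, and we make no claim about the efficiency of Monte Carlo sampling on our machines.

Three questions remain open. For a single interaction of fixed amplitude in a fully connected BM, our bounds leave a gap between $\log p$ and $\sqrt p$. For many interactions, the leading constant in $\Theta(K\log p)$ is unknown. For strongly overlapping cells we have no matching lower bound, since the mutual information used in Sec.~\ref{sec:lower} never exceeds $N$.

\appendix

\section{Sharing a table by sorting}\label{app:table}

We prove Lemma~\ref{lem:table}. Suppose first that $n\le T$. Form the $n$ records $(i_a,0)$, together with $T$ marker records $(i,1)$ for $i=0,\dots,T-1$, and sort them lexicographically. The marker $(i,1)$ lands at position
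\[
\rho_i=i+1+\#\{a:i_a\le i\}.
\]
Append to every record its position, in binary. Sort again, first by the second entry and then by the first. The markers now occupy fixed places, so the digits of each $\rho_i$ appear on fixed wires. With $\rho_{-1}=0$,
\[
\ln(w_{i_1}\cdots w_{i_n})=\sum_{i=0}^{T-1}(\rho_i-\rho_{i-1}-1)\ln w_i ,
\]
which is affine in these wires.

Batcher's network~\cite{Batcher} sorts at most $2T$ records with $O(T\log^2T)$ comparators. A comparator on records of $O(\log T)$ bits takes $O(\log T)$ gates, so the total is $O(T\log^3T)$. For $n>T$, we treat the indices in $\lceil n/T\rceil$ batches and add the affine functions.

\section{Cancellation of boundary errors}\label{app:window}

We prove Lemma~\ref{lem:window}. Fix $b$ and omit it from the subscripts. As $y$ runs over $I_r$, the difference $e=y-k$ runs from $-L_r-k$ to $L_r+p-k$. The terms with $|e|\le L_r$ give $\Theta_r$, and the others have $|e|=L_r+i$ with $1\le i\le p$. Since $L_r$ is even,
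\[
\Theta_r^{-1}\sum_{y\in I_r}(-1)^{by}z^{(y-k)^2}
=(-1)^{bk}\Big[1+\Theta_r^{-1}\sum_{i=1}^p\kappa_i(k)\,z^{L_r^2+2iL_r}\Big],
\]
where $\kappa_i(k)=(-1)^{bi}z^{i^2}[{\bf1}(i\le k)+{\bf1}(i\le p-k)]$ does not depend on $r$. A product of at most $G$ of these brackets is therefore equal to one plus a linear combination, with coefficients independent of $r$, of the quantities
\begin{equation}
X_{(a,i),r}=\Theta_r^{-a}z^{\psi_{a,i}(L_r)},\qquad\psi_{a,i}(L)=aL^2+2iL,\qquad1\le a\le G,\quad1\le i\le pG.
\end{equation}
Thus Eq.~\eqref{eq:window} holds for every null vector $(c_r)$ of the $R\times(R+1)$ matrix $X$.

Order the rows lexicographically. If $(a,i)<(a',i')$, then $\psi_{a',i'}-\psi_{a,i}$ has derivative $2(a'-a)L+2(i'-i)$, which is positive for $L\ge pG$. For $pG\le L<L'$ it follows that
\begin{equation}\label{eq:exchange}
\psi_{a,i}(L')+\psi_{a',i'}(L)<\psi_{a,i}(L)+\psi_{a',i'}(L').
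\end{equation}
Let $D_r$ be the determinant of $X$ with column $r$ deleted. By Eq.~\eqref{eq:exchange}, the smallest exponent of $z$ in its expansion is attained only by the permutation that matches increasing rows with decreasing columns. Call this exponent $\omega_r$. Since every $\Theta_r\to1$,
\[
D_r=\varepsilon z^{\omega_r}(1+o(1))\qquad(z\to0),
\]
where the sign $\varepsilon$ is the same for all $r$.

For $r<R$, the increasing list of the $L$'s with $L_r$ deleted is entrywise at least the list with $L_R$ deleted, and its last entry is strictly larger. Each $\psi_{a,i}$ is strictly increasing, so $\omega_r>\omega_R$. By Cramer's rule, $c_r=(-1)^{R-r}D_r/D_R$ is a null vector of $X$ for small $z$. It has the required signs, $c_R=1$, and $c_r\to0$ for $r<R$.

\section{Parities under independent thinning}\label{app:thin}

Take a cell of $p\ge4^d$ sites. At each of $d$ steps, retain every remaining site independently with probability $1/4$. Let $\epsilon_n=\pm1$ be the parity of the number of sites left after step $n$.

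Let $U\subseteq\{1,\dots,d\}$ be nonempty, with least element $n$. Let $\theta$ be the probability that a given site is present after an odd number of the steps in $U$. This event occurs if the site survives step $n$ and no later step, and it requires that the site survive step $n$. Hence $\frac34\,4^{-n}\le\theta\le\frac14$, and
\[
0\le\E\prod_{n'\in U}\epsilon_{n'}=(1-2\theta)^p\le\exp\big(-\tfrac32\,4^{d-n}\big).
\]
There are $2^{d-n}$ sets $U$ with least element $n$. By Fourier inversion, every value of $(\epsilon_1,\dots,\epsilon_d)$ has probability at most
\[
2^{-d}\Big[1+\sum_{i\ge0}2^i\exp\big(-\tfrac32\,4^i\big)\Big]<\tfrac54\,2^{-d}.
\]

\end{document}
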